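# Exact criteria and minimum cost for guaranteed-cost consensus of Lipschitz multiagent networks with relative measurements and switching topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers identical high-order agents whose nonlinearity is Lipschitz in the state and may depend on time. Only relative states are measured, and the topology switches arbitrarily within a finite set of strongly connected digraphs. The cost is to be bounded by a quadratic form, summed over the initial deviations from the mean. Such a bound can be met strictly for every nonlinearity with a given Lipschitz constant if and only if a Riccati-type inequality, in the dimension of one agent, has a convex solution below the form. The solution need not be quadratic. Necessity holds for all deterministic causal protocols, including centralized ones that know the nonlinearity. Sufficiency is proved with distributed protocols that do not know it, and whose exchange of internal states is not charged in the cost. The criterion yields the exact range of admissible Lipschitz constants and a sequence of semidefinite programs converging to the infimal trace of the cost bound. In dimension three, the Lipschitz threshold can exceed that of all static linear protocols by an arbitrary factor. For integrator chains, it is exponentially small in the order.

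## 1. Introduction

A consensus protocol has to make the agents of a network agree, and in practice it has to do so with limited energy. Guaranteed-cost consensus combines the two requirements by bounding an integral of control energy and disagreement. For linear agents, such bounds follow from Riccati inequalities in the dimension of a single agent; see, for example, [1].

For Lipschitz nonlinear agents, Li et al. [2] gave a linear matrix inequality (LMI) criterion for consensus on a fixed strongly connected digraph. Xi, Fan, Liu and Zheng [3], whose work is the starting point here, added a cost and switching undirected topologies. They derived a Riccati criterion, minimized the resulting bound, and left directed switching open. Adaptive protocols with a performance bound were studied in [4]. The admissible Lipschitz constant has also been linked to the distance to uncontrollability [2, 3], following work on observers [5].

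These criteria use quadratic Lyapunov functions and are only sufficient. When one fails, another protocol may still succeed. When it succeeds, another protocol may guarantee a smaller cost. Three problems therefore remain:

1. Which Lipschitz constants can be tolerated by some protocol based on relative states?
2. Which cost bounds can such protocols guarantee?
3. Can these limits be approached by distributed protocols under directed switching?

This paper solves the three problems for finite sets of strongly connected topologies, for cost bounds of the form used in [3], and for nonlinearities that may depend on time, as the model in [3] permits. The first problem is also solved for digraphs with a common root. Two constructions are used. Firstly, disagreement is measured from a barycenter defined by a non-Euclidean norm. This turns a nonquadratic Lyapunov function of one agent into one for the network, without loss in the Lipschitz constant or the cost bound. Secondly, one smooth nonlinearity is built that places many possible futures at absolute positions which relative measurements cannot distinguish. Any successful protocol for it yields the required norm.

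Several ingredients come from the theory of a single uncertain plant. Convex Lyapunov functions characterize its robust stabilizability, and observing the current parameter does not help [6, 7]. Nonlinear feedback can outperform linear feedback [8]. Convex duality for such problems is developed in [9, 10]. The new points are the lossless passage to switching networks, the converse for protocols that know the model, and the resulting exact threshold and cost.

Section 2 states the problem. Section 3 introduces the barycenter. Section 4 gives the protocols, the converse and the minimum cost. Section 5 contains two examples, Section 6 concludes, and Section 7 collects auxiliary facts.

*Notations.* The symbol $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_T$ is the $L^2(0,T)$ norm, and $\mathbf e_j$ is the $j$th unit vector. A vector such as $x$ stacks $x_1,\dots,x_N$, whose mean is $\bar x$. The orthogonal projection $\Pi$ is given by $(\Pi x)_i=x_i-\bar x$. Matrix inequalities refer to quadratic forms, and $*$ marks a symmetric block.

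## 2. Problem description

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+f(x_i,t)+Bu_i,\qquad x_i\in\mathbb R^d. \tag{1}$$
For $\gamma>0$, let $\mathcal F_\gamma$ be the set of continuous maps $f:\mathbb R^d\times[0,\infty)\to\mathbb R^d$ with $\|f(y,t)-f(z,t)\|\le\gamma\|y-z\|$.

Let $\kappa$ be a finite set of weighted digraphs on the agents. The weight $w_{ij}\ge0$ is positive when agent $i$ receives information from agent $j$. A *root* is an agent with a directed path to every other agent. Every graph in $\kappa$ is assumed to have a root, and it is strongly connected when all agents are roots. The switching signal $\sigma$ takes values in $\kappa$ and has finitely many switches on bounded intervals. No dwell time is imposed, and the dependence of $w_{ij}$ on $\sigma(t)$ is suppressed.

The static linear protocol of [3] is
$$u_i=K\sum_jw_{ij}(x_j-x_i). \tag{2}$$
For symmetric $Q,R>0$, the cost is
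$$J_C=\int_0^\infty(J_{Cu}+J_{Cx})\,dt,\quad J_{Cu}=\sum_iu_i^TRu_i,\quad J_{Cx}=\sum_{i,j}w_{ij}(x_j-x_i)^TQ(x_j-x_i). \tag{3}$$
Let $L$ be the Laplacian with weights $(w_{ij}+w_{ji})/2$, so that $J_{Cx}=2x^T(L\otimes Q)x$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest nonzero eigenvalues of these Laplacians over $\kappa$. Put
$$S=2\lambda_{\max}Q,\qquad G=BR^{-1}B^T.$$

**Definition 1.** For a given $f$, a *protocol* assigns a locally square integrable input to every pair $(\sigma,x(0))$. It is *relative* if it has the following property. Suppose that the input $u$ assigned to $(\sigma,x(0))$, when applied from another initial state $x'(0)$, produces the same differences $x_i-x_j$ on $[0,t]$. Then the input assigned to $(\sigma,x'(0))$ equals $u$ on $[0,t]$.

Every deterministic causal feedback of the differences with unique closed-loop solutions is relative. It may be nonlinear, discontinuous, dynamic or centralized, and it may use $f$ and $\sigma$.

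**Definition 2.** A protocol *attains* a matrix $P=P^T>0$ for $f$ if, for all $\sigma$ and $x(0)$, it gives $x_i(t)-x_j(t)\to0$ and
$$J_C\le\sum_i\bigl(x_i(0)-\bar x(0)\bigr)^TP\bigl(x_i(0)-\bar x(0)\bigr). \tag{4}$$
Network (1) is *guaranteed-cost consensualizable* if some relative protocol attains some $P$.

The right side of (4) is the guaranteed cost in [3, Theorem 2]. The aim is to determine which pairs $(\gamma,P)$ are possible.

## 3. Consensus functions

This section defines the point on which the agents will agree and estimates their disagreement from it.

Let $\mathcal W$ be the class of functions $W:\mathbb R^d\to\mathbb R$ that satisfy $W(sy)=s^2W(y)$ for all real $s$, are $a$-strongly convex, and have a $b$-Lipschitz gradient, for some $0<a\le b$. Define
$$H(y,p)=p^TAy+\gamma\|p\|\|y\|+y^TSy-\tfrac14p^TGp.$$
A function $W\in\mathcal W$ is called a *certificate* if
$$H(y,\nabla W(y))<0\qquad(y\ne0). \tag{5}$$
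By homogeneity, there is then an $\varepsilon>0$ with
$$H(y,\nabla W(y))\le-2\varepsilon\|y\|^2. \tag{6}$$

For $W\in\mathcal W$, let the barycenter $c=c(x)$ be the unique minimizer in
$$V(x)=\min_{c\in\mathbb R^d}\sum_iW(x_i-c). \tag{7}$$
Write $y_i=x_i-c$ and $p_i=p_i(x)=\nabla W(y_i)$. These vectors depend only on the differences of the states, and minimality gives
$$\sum_ip_i=0. \tag{8}$$

For another configuration $x'$, convexity, (8) and the Lipschitz bound on $\nabla W$ give
$$0\le V(x')-V(x)-p^T(x'-x)\le\tfrac b2\|x'-x\|^2.$$
Hence $\nabla V=p$. Moreover, by the inequality recalled in Section 7 and by (8),
$$b^{-1}\|p'-p\|^2\le(p'-p)^T(y'-y)=(p'-p)^T(x'-x).$$
Therefore
$$\|p(x')-p(x)\|\le b\|x'-x\|. \tag{9}$$

**Theorem 1.** *Let $W$ be a certificate and $f\in\mathcal F_\gamma$. Apply $u_i=-\frac12R^{-1}B^Tq_i$ with any continuous signals $q_i$. Put $r=\|q-p\|$ and $M=\|A\|+\gamma+(1+b)\|G\|$. Then*
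$$\dot V+J_{Cu}+J_{Cx}\le-2\varepsilon\|y\|^2+Mr^2, \tag{10}$$
$$\|\Pi\dot x\|\le M(\|y\|+r). \tag{11}$$

*Proof.* By (8), the common vector $Ac+f(c,t)$ can be subtracted from every $\dot x_i$ in $\dot V=\sum_ip_i^T\dot x_i$. Thus
$$\dot V=\sum_ip_i^T\bigl(Ay_i+f(x_i,t)-f(c,t)+Bu_i\bigr). \tag{12}$$
The nonlinear term in the $i$th summand is at most $\gamma\|p_i\|\|y_i\|$. Also,
$$J_{Cx}=2y^T(L\otimes Q)y\le\sum_iy_i^TSy_i,$$
$$u_i^TRu_i+p_i^TBu_i=\tfrac14(q_i-p_i)^TG(q_i-p_i)-\tfrac14p_i^TGp_i.$$
The left side of (10) is therefore at most $\sum_iH(y_i,p_i)+\frac14\|G\|r^2$, and (6) gives (10).

The same subtraction leaves $\Pi\dot x$ unchanged, so $\|\Pi\dot x\|\le(\|A\|+\gamma)\|y\|+\frac12\|G\|\|q\|$. Since $\|q\|\le b\|y\|+r$, (11) follows. ∎

**Remark 1.** For quadratic $W$, the barycenter is the mean, and (12) is the cancellation used in [2]. For nonquadratic $W$, the mean generally does not satisfy (8).

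If $P>0$ solves the Riccati equation of [3, Theorem 2], then $y^TPy$ is a certificate. This follows from $2\gamma\|Py\|\|y\|\le\|Py\|^2+\gamma^2\|y\|^2$ and $-R^{-1}\le\lambda_{\max}^2R-2\lambda_{\min}I$.

## 4. Guaranteed-cost consensualization criteria

Theorem 1 reduces protocol design to the distributed estimation of $p_i$. This section first carries out that estimation, then proves that a certificate is necessary, and finally minimizes the cost.

Let $U(p)=\max_y\{p^Ty-W(y)\}$ be the conjugate of $W$. For undirected topologies, consider
$$\begin{aligned}\dot q_i&=k\sum_jw_{ij}\bigl(x_i-x_j-\nabla U(q_i)+\nabla U(q_j)\bigr),\qquad q_i(0)=0,\\ u_i&=-\tfrac12R^{-1}B^Tq_i.\end{aligned} \tag{13}$$
This protocol is leaderless, globally Lipschitz and of order $d$ per agent. It does not use $f$. Its first line adapts the zero-gradient-sum method of Lu and Tang [11] to the moving problem (7).

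**Theorem 2.** *Let all graphs in $\kappa$ be undirected and connected. Let $W$ be a certificate, let $0<\theta\le1$, and choose*
$$k\ge\frac{b^2}{\theta\lambda_{\min}}\Bigl(\varepsilon+2M+\frac{M^2}{4\varepsilon}\Bigr). \tag{14}$$
*For every $f\in\mathcal F_\gamma$, every $\sigma$ and every $x(0)$, protocol (13) makes $x_i-c$ decay exponentially, and*
$$J_C\le(1+\theta)\sum_iW\bigl(x_i(0)-\bar x(0)\bigr). \tag{15}$$
*The design depends on the network only through $\lambda_{\min}$ and $\lambda_{\max}$.*

*Proof.* Put $z_i=x_i-\nabla U(q_i)$. Then $\dot q=k(L\otimes I)z$, so $\sum_iq_i=0$ at all times. Consider the duality gap
$$D=\sum_i\bigl(W(y_i)+U(q_i)-q_i^Ty_i\bigr)=V+\sum_iU(q_i)-q^Tx.$$
It satisfies $0\le D\le r^2/(2a)$ and $D(0)=V(0)$. Its derivative is
$$\dot D=(p-q)^T\Pi\dot x-kz^T(L\otimes I)z.$$
Since $\sum_i(p_i-q_i)=0$ and $y_i=\nabla U(p_i)$,
$$(p-q)^T\Pi z=\sum_i(p_i-q_i)^T\bigl(\nabla U(p_i)-\nabla U(q_i)\bigr)\ge r^2/b.$$
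Hence $\|\Pi z\|\ge r/b$, and (11) gives
$$\dot D\le Mr(\|y\|+r)-k\lambda_{\min}b^{-2}r^2.$$

Let $E=V+\theta D$. From (10), (14) and $Mr\|y\|\le\varepsilon\|y\|^2+M^2r^2/(4\varepsilon)$,
$$\dot E+J_{Cu}+J_{Cx}\le-\varepsilon(\|y\|^2+r^2).$$
The function $E$ does not involve the graph, so it is continuous at switches. Since $\frac a2\|y\|^2\le E\le\frac b2\|y\|^2+\frac{r^2}{2a}$, the decay is exponential. Integration gives $J_C\le E(0)=(1+\theta)V(0)$. Testing (7) with $\bar x(0)$ proves (15). ∎

On unbalanced digraphs, (13) does not conserve $\sum_iq_i$. Instead, label the agents and let agent $i$ keep an estimate $\eta_{ij}$ of each difference $x_j-x_i$:
$$\dot\eta_{ij}=k\sum_lw_{il}(\eta_{lj}+x_l-x_i-\eta_{ij})\quad(j\ne i),\qquad\eta_{ii}\equiv0,\quad\eta_{ij}(0)=0. \tag{16}$$
Estimators of this kind are used in distributed Nash equilibrium seeking [12]. The input is again $u_i=-\frac12R^{-1}B^Tq_i$.

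**Theorem 3.** *Let $W$ be a certificate and $0<\theta\le1$. For all sufficiently large $k$, the following hold for every $f\in\mathcal F_\gamma$, every $\sigma$ and every $x(0)$.*

*(a) If all graphs in $\kappa$ are strongly connected, then $q_i=p_i(\eta_{i1},\dots,\eta_{iN})$ gives consensus and (15).*

*(b) If agent 1 is a root of every graph in $\kappa$, then $q_i=\nabla W(-\eta_{i1})$ gives consensus and $J_C\le(1+\theta)\sum_iW(x_i(0)-x_1(0))$.*

*Proof.* (a) The errors $\zeta_{ij}=\eta_{ij}-(x_j-x_i)$ satisfy $\zeta_{jj}=0$ and
$$\dot\zeta_{ij}=k\sum_lw_{il}(\zeta_{lj}-\zeta_{ij})-(\dot x_j-\dot x_i)\qquad(i\ne j).$$
By Lemma 1 in Section 7 and a change of time scale, the transition matrix of this system has norm at most $C_0\exp(-k\mu_0(t-s))$. Young's convolution inequality gives
$$\|\zeta\|_T\le C_1\bigl(k^{-1/2}\|\zeta(0)\|+k^{-1}\|\Pi\dot x\|_T\bigr).$$
Here and below, the constants do not depend on $k$, $T$, $f$, $\sigma$ or $x(0)$.

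Translation invariance and (9) give $r\le b\|\zeta\|$. Also, $\|\zeta(0)\|^2$ is bounded by a multiple of $V(0)$. Inserting (11) and absorbing the term in $r$, one obtains for large $k$
$$\|r\|_T^2\le C_2k^{-1}\bigl(V(0)+\|y\|_T^2\bigr).$$
Choose $k$ so that $MC_2/k\le\min\{\theta,\varepsilon\}$. Integrating (10) gives
$$\int_0^T(J_{Cu}+J_{Cx})\,dt+\varepsilon\|y\|_T^2\le(1+\theta)V(0).$$
This proves (15). It also shows that $y$ and $r$ are square integrable. Hence so are $\Pi x$ and $\Pi\dot x$, which implies $\Pi x\to0$.

(b) Now take $c=x_1$, $y_i=x_i-x_1$, $p_i=\nabla W(y_i)$ and $V=\sum_iW(y_i)$. Since $u_1=0$, identity (12) holds by direct differentiation, and (10) and (11) follow as before. The argument in (a) then applies to the errors $\zeta_{i1}$ alone. ∎

The next theorem shows that no relative protocol can do better, even with full knowledge of the nonlinearity.

**Theorem 4.** *There is a smooth $f^\star\in\mathcal F_\gamma$, depending only on $A$ and $\gamma$, with the following property. If a relative protocol attains $P_0$ for $f^\star$, then for every $P>P_0$ there is a certificate with $W(y)<y^TPy$ for all $y\ne0$.*

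*Proof.* **Step 1: the nonlinearity.** For each integer $m\ge2$, put $h=1/m$. Choose a finite $h$-net $\mathcal D_m$ inside the matrix ball $\{\|\Delta\|\le\gamma\}$. Choose also a smooth $\chi_m:\mathbb R\to[0,1]$, with compact support in $(0,h)$, such that $\int\chi_m\ge h-h^2$.

A *word* is a tuple $\omega=(m;\Delta_1,\dots,\Delta_n)$ with letters $\Delta_l\in\mathcal D_m$. It defines
$$\Delta_\omega(t)=\sum_{l=1}^n\chi_m\bigl(t-(l-1)h\bigr)\Delta_l.$$
There are countably many words. Assign distinct points $c_\omega(0)\in\mathbb Z^d$ to them, and put
$$c_\omega(t)=\exp(At)c_\omega(0),\qquad\rho(t)=\tfrac13\exp(-\|A\|t).$$
At time $t$, these points are at least $3\rho(t)$ apart.

Take a smooth $\varphi\ge0$ on $[0,\infty)$ with $|\varphi'|\le1$, $\varphi(s)=s$ for $s\le1/4$, and $\varphi(s)=0$ for $s\ge1$. The map $\psi(y)=\varphi(\|y\|)y/\|y\|$, with $\psi(0)=0$, is smooth and has Jacobian of norm at most one. Define
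$$f^\star(x,t)=\sum_\omega\rho(t)\Delta_\omega(t)\,\psi\Bigl(\frac{x-c_\omega(t)}{\rho(t)}\Bigr). \tag{17}$$
The supports are disjoint and locally finite, so $f^\star$ is smooth and belongs to $\mathcal F_\gamma$. Each $c_\omega$ is an uncontrolled solution of (1). Within distance $\rho(t)/4$ of it, $f^\star=\Delta_\omega(t)(x-c_\omega(t))$.

**Step 2: indistinguishable runs.** Keep $\sigma$ constant at a graph whose Laplacian $L$ has the eigenvalue $\lambda_{\max}$. Let $v$ be a corresponding unit eigenvector, so that $\sum_iv_i=0$. Fix $m$, $n$ and $\xi_0\in\mathbb R^d$. For each word with these values of $m$ and $n$, run the protocol from
$$x_i(0)=c_\omega(0)+sv_i\xi_0,\qquad s>0.$$
By (4), $J_C\le s^2\xi_0^TP_0\xi_0$, so the input is $O(s)$ in $L^2$. Gronwall's inequality gives $x_i-c_\omega=O(s)$ on $[0,nh]$. For small $s$, all these runs therefore stay in the regions where $f^\star$ is affine.

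Put $\xi=s^{-1}\sum_iv_ix_i$ and $\mu=s^{-1}\sum_iv_iu_i$. Since $L\ge\lambda_{\max}vv^T$ and $I\ge vv^T$,
$$\dot\xi=(A+\Delta_\omega(t))\xi+B\mu,\quad\xi(0)=\xi_0,\quad\int_0^{nh}(\xi^TS\xi+\mu^TR\mu)\,dt\le\xi_0^TP_0\xi_0. \tag{18}$$

Suppose that $\omega$ and $\omega'$ share their first $l$ letters. The input of the first run, applied near $c_{\omega'}$, reproduces the same deviations from the center on $[0,lh]$, and hence the same differences. By Definition 1, the two inputs agree there. Thus $\mu$ and $\xi$ on $[0,lh]$ depend only on the first $l$ letters.

**Step 3: dynamic programming.** For fixed $m$, put $W_0=0$ and
$$W_{n+1}(\xi_0)=\max_{\Delta\in\mathcal D_m}\inf_\mu\Bigl\{\int_0^h(\xi^TS\xi+\mu^TR\mu)\,dt+W_n(\xi(h))\Bigr\}, \tag{19}$$
where $\dot\xi=(A+\chi_m\Delta)\xi+B\mu$ and $\xi(0)=\xi_0$. For fixed $\Delta$, the trajectory is linear in $(\xi_0,\mu)$. By induction, $W_n$ is finite, nonnegative, convex, even and homogeneous of degree two, and $W_n\le W_{n+1}$.

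In Step 2, choose the letters successively, taking $\Delta_{l+1}$ to attain the maximum defining $W_{n-l}(\xi(lh))$. This is possible because $\xi(lh)$ is determined by the letters already chosen. Summing the inequalities given by (19) and using (18) yields
$$W_n(\xi_0)\le\xi_0^TP_0\xi_0.$$
So $W_n$ converges, and convexity makes the convergence uniform on the unit sphere. Fix $n$ with $W_{n+1}(y)\le W_n(y)+h^2\|y\|^2$ for all $y$.

Let $\|y\|=1$ and $p\in\partial W_n(y)$. The subgradient inequality gives $\|p\|\le4\|P_0\|$. For each $\Delta\in\mathcal D_m$, some $\mu$ makes the braces in (19), with $\xi_0=y$, at most $W_n(y)+2h^2$. Since $W_n(\xi(h))\ge W_n(y)+p^T(\xi(h)-y)$,
$$\int_0^h\bigl(\xi^TS\xi+p^T(A+\chi_m\Delta)\xi+\mu^TR\mu+p^TB\mu\bigr)dt\le2h^2.$$
This $\mu$ satisfies $\int_0^h\mu^TR\mu\,dt\le\|P_0\|+2$, so $\xi(t)=y+O(\sqrt h)$ on $[0,h]$. Also, $\mu^TR\mu+p^TB\mu\ge-\frac14p^TGp$. Choose $\Delta$ with $p^T\Delta y\ge(\gamma-h)\|p\|$ and divide by $h$. By homogeneity,
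$$H(y,p)\le C\sqrt h\,\|y\|^2\qquad\text{for all }y\text{ and all }p\in\partial W_n(y),$$
where $C$ does not depend on $m$ or $n$.

**Step 4: strictness and smoothing.** Choose $\theta>0$ with $(1+\theta)P_0<P$. The definition of $H$ gives
$$H(y,(1+\theta)p)\le(1+\theta)H(y,p)-\theta y^TSy.$$
For large $m$, the function $Z=(1+\theta)W_n$ therefore satisfies $H(y,p)\le-\varepsilon_0\|y\|^2$ whenever $p\in\partial Z(y)$, for some $\varepsilon_0>0$.

Let $Z_\tau$ be the Moreau envelope of $Z$, and put $W=Z_\tau+\tau\|\cdot\|^2\in\mathcal W$. For $\|y\|=1$, the vector $p=\nabla Z_\tau(y)$ belongs to $\partial Z(y')$, where $y'=y-\tau p$ and $\|y'\|\le1$. Such vectors $p$ are bounded independently of $\tau$. Hence $(y,\nabla W(y))$ is within $O(\tau)$ of $(y',p)$, and (5) holds for small $\tau$. Finally, $W(y)\le Z(y)+\tau\|y\|^2<y^TPy$ for $y\ne0$ and small $\tau$. ∎

To state the exact criterion, let $\gamma^*(A,B)\in[0,\infty]$ be the supremum of the numbers $\gamma>0$ for which some $U\in\mathcal W$ satisfies
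$$p^TA\nabla U(p)+\gamma\|p\|\|\nabla U(p)\|<0\qquad\text{for all }p\ne0\text{ with }B^Tp=0. \tag{20}$$
The supremum of the empty set is taken to be zero. Since the inequality is strict and homogeneous, (20) is solvable exactly when $\gamma<\gamma^*(A,B)$.

**Theorem 5.** *(a) Let all graphs in $\kappa$ be strongly connected, and let $P>0$. The following are equivalent.*

1. *For each $f\in\mathcal F_\gamma$, some relative protocol attains some matrix $P_f<P$.*
2. *There is a certificate with $W(y)<y^TPy$ for all $y\ne0$.*
3. *One distributed, globally Lipschitz protocol attains one matrix $P'<P$ for all $f\in\mathcal F_\gamma$.*

*For undirected graphs, the protocol in statement 3 can be taken to be (13).*

*(b) Let the graphs in $\kappa$ have a common root. Network (1) is guaranteed-cost consensualizable for every $f\in\mathcal F_\gamma$ if and only if $\gamma<\gamma^*(A,B)$. In that case, one distributed protocol serves all $f\in\mathcal F_\gamma$.*

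*Proof.* (a) Statement 3 implies statement 1, and Theorem 4 shows that statement 1 implies statement 2. Under statement 2, choose $\theta\in(0,1)$ with $(1+\theta)W(y)\le(1-\theta)y^TPy$. Theorem 2 or Theorem 3(a) then gives statement 3 with $P'=(1-\theta)P$.

(b) By Theorems 3(b) and 4, consensualizability for all $f$ is equivalent to the existence of a certificate. The bound in Theorem 3(b) implies one of the form (4), because $\sum_i\|x_i-x_1\|^2\le(N+1)\|\Pi x\|^2$.

The conjugate of a certificate satisfies (20). Conversely, let $U$ satisfy (20), let $W$ be its conjugate, and put $p=\nabla W(y)$. For $t>0$,
$$H(y,tp)=t\bigl(p^TAy+\gamma\|p\|\|y\|-\tfrac t4p^TGp\bigr)+y^TSy.$$
By (20) and compactness, the expression in parentheses is below a fixed negative number on the unit sphere for all large $t$. Hence $tW$ is a certificate for large $t$. ∎

**Remark 2.** The threshold in Theorem 5(b) does not depend on $N$, $\kappa$, $Q$ or $R$. The criterion in Theorem 5(a) depends on the network only through $\lambda_{\max}$. Weak connectivity and fast switching can require a larger estimator gain $k$, but they do not change the strictly attainable cost bounds.

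It remains to minimize the bound. Assume, as in [3], that the initial differences of distinct agents have zero mean and identity covariance. The expectation of the right side of (4) is then $\frac{N-1}2\operatorname{trace}P$. Let $\beta^*$ be the infimum of $\operatorname{trace}P$ over the matrices $P$ that are attained, for each $f\in\mathcal F_\gamma$, by some relative protocol.

In terms of the conjugate $U$, statement 2 of Theorem 5 reads
$$H(\nabla U(p),p)<0,\qquad4U(p)>p^TP^{-1}p\qquad(\|p\|=1). \tag{21}$$
These constraints are convex in $(U,P)$, because $H$ is convex in its first argument. Conjugation thus plays the role of the substitution $\tilde P=P^{-1}$ in [3].

For a homogeneous polynomial $g$ of degree $2m$, put $U_g(p)=g(p)\|p\|^{2-2m}$. On the unit sphere, its gradient and Hessian equal the polynomials
$$y_g=\nabla g+(2-2m)gp,\qquad Y_g=\nabla^2g+(2-2m)\bigl(p\nabla g^T+\nabla g\,p^T+gI-2m\,g\,pp^T\bigr).$$
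With a scalar polynomial $s$ of degree at most $2m$, define
$$F=\operatorname{diag}\left\{Y_g,\begin{bmatrix}sI&y_g\\ *&s\end{bmatrix},\begin{bmatrix}\frac14p^TGp-p^TAy_g-\gamma s&y_g^T\\ *&S^{-1}\end{bmatrix},\begin{bmatrix}4g&p^T\\ *&P\end{bmatrix}\right\}.$$
Let $\beta_m$ be the infimum of $\operatorname{trace}P$ subject to
$$F(p)-m^{-1}I=\Sigma(p)+(1-\|p\|^2)\Theta(p). \tag{22}$$
Here $\Sigma$ is a sum-of-squares polynomial matrix and $\Theta$ is a symmetric polynomial matrix, both of degree at most $2m+2$. Since $F$ is affine in $(g,s,P)$, this is a semidefinite program whose size does not depend on $N$.

**Theorem 6.** *Let all graphs in $\kappa$ be strongly connected, and let $\gamma<\gamma^*(A,B)$. Every feasible point of (22) yields a distributed protocol that attains $P$ for all $f\in\mathcal F_\gamma$, and $\beta_m\to\beta^*$ as $m\to\infty$.*

*Proof.* At a feasible point, $F>0$ on the sphere. The first block gives $U_g\in\mathcal W$, and the second gives $s>\|y_g\|$. Schur complements in the other two blocks give (21). Theorem 5 supplies the protocol, so $\beta_m\ge\beta^*$.

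Conversely, by Theorem 5 there are solutions $(U,P)$ of (21), with $U\in\mathcal W$, whose trace is arbitrarily close to $\beta^*$. Average $U(Op)$ over rotations $O$ against a smooth density concentrated near the identity. This preserves strong convexity and (21), and makes $U$ smooth away from zero.

Approximate the result in $C^2$ on the sphere by an even polynomial, and homogenize it with powers of $\|p\|^2$. Choose a polynomial $s$ slightly above $\|y_g\|$ on the sphere. Then $F>\varepsilon_1I$ there, for some $\varepsilon_1>0$.

The matrix Positivstellensatz of Scherer and Hol [13] states, for the sphere, that a symmetric polynomial matrix which is positive definite there has the form $\Sigma+(1-\|p\|^2)\Theta$ with $\Sigma$ a sum of squares. Apply it to $F-\varepsilon_1I$. Multiplying $g$ by powers of $\|p\|^2$ changes $F$ only by a multiple of $1-\|p\|^2$. Thus the same $P$ is feasible in (22) for all large $m$, and $\limsup\beta_m\le\beta^*$. ∎

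## 5. Examples

The first example shows how much can be lost by using (2). For $0<\epsilon<1$ and $\nu>0$, let
$$A=\begin{bmatrix}0&-\nu\epsilon&0\\ \nu/\epsilon&0&1\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}. \tag{23}$$
The mechanism, an oscillator with an uncertain input direction, is due to Blanchini and Megretski [8]. Here it is embedded in the Euclidean Lipschitz class.

**Theorem 7.** *There is an absolute constant $\Gamma$ such that the following holds for every $\epsilon\in(0,1)$ and all sufficiently large $\nu$. The pair (23) has $\gamma^*(A,B)>1/2$. On any fixed connected undirected graph, however, each gain in (2) fails to give consensus for some $f\in\mathcal F_{\Gamma\epsilon}$.*

*Proof.* **The threshold.** Write $(\epsilon p_1,p_2)=\varrho(\cos\vartheta,\sin\vartheta)$. For $\varrho=1$ and $p_3=0$, the norm of $p$ is $\ell(\vartheta)=(\epsilon^{-2}\cos^2\vartheta+\sin^2\vartheta)^{1/2}$. Near $\pi/2$, one has $\ell/2<\sin\vartheta$.

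Let $v$ be a smooth nonpositive bump supported there, extended by $v(\vartheta+\pi)=-v(\vartheta)$. If its amplitude is large, the $\pi$-periodic function
$$g=v\sin\vartheta+\tfrac12\ell\,(2+|v|)$$
has a negative mean $\bar g$. Choose a $\pi$-periodic $\phi$ with $\phi'=g-\bar g$. With the scalar version of the cutoff $\psi$ in (17), put
$$U(p)=\varrho^2\Bigl(\frac12+\frac{\phi(\vartheta)}\nu\Bigr)+\tau\varrho^2v(\vartheta)\,\psi\Bigl(\frac{p_3}{\tau\varrho}\Bigr)+Cp_3^2.$$

This function is even and homogeneous of degree two. For large $\nu$, its first term is strongly convex in $(p_1,p_2)$. The second derivatives of the second term in these variables are $O(\tau)$, and its other second derivatives are bounded for fixed $\tau$. Taking $\tau$ small and then $C$ large gives $U\in\mathcal W$.

At $\varrho=1$ and $p_3=0$, one has $p^TA\nabla U=-\phi'+v\sin\vartheta$. For large $\nu$, also $\|\nabla U\|\le2+|v|$. Thus the left side of (20), with $\gamma=1/2$, is at most $\bar g<0$.

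**Static gains.** Take $f(x,t)=\epsilon\,\delta(\nu t)\,\mathbf e_1\mathbf e_3^Tx$, where $|\delta|\le\Gamma$ and $\Gamma\ge10$. Let $\xi$ be a disagreement mode of the network. In the variables $z=(\xi_1/\epsilon,\xi_2,\xi_3/\nu)$ and the time $\nu t$,
$$\dot z=\begin{bmatrix}0&-1&\delta\\1&0&1\\-k_1&-k_2&-k_3\end{bmatrix}z$$
for some constants $k_j$. Define $\alpha_1,\alpha_2$ by $k_1=\alpha_2+k_3\alpha_1$ and $k_2=k_3\alpha_2-\alpha_1$.

Suppose that consensus holds for every constant $\delta\in[-\Gamma,\Gamma]$, since otherwise there is nothing to prove. The Routh–Hurwitz conditions are
$$k_3>0,\qquad k_3(1-\alpha_1+\delta\alpha_2)>\alpha_2+\delta\alpha_1>0.$$
They imply $\Gamma|\alpha_1|<\alpha_2<2/\Gamma$.

Now take $\delta(t)=-10\sin2t$, and replace $z_3$ by $(z_3+\alpha_1z_1+\alpha_2z_2)/\alpha_2$. The system matrix becomes
$$\operatorname{diag}\{J,-k_3\}+\alpha_2(\delta,1,1)^T(0,-1,1)+O(\alpha_2/\Gamma),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
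Let $\Phi$ be its transition matrix over $[0,2\pi]$, and put $\alpha_3=\exp(-2\pi k_3)$. The unperturbed flow is nonexpansive, so variation of constants gives, with absolute error constants,
$$\frac{(1+3\pi\alpha_2)I-\Phi}{\alpha_2}=\begin{bmatrix}\operatorname{diag}\{-\pi,9\pi\}&O(1-\alpha_3)\\O(1)&\frac{1-\alpha_3}{\alpha_2}+3\pi-2\pi\alpha_3\end{bmatrix}+O(1/\Gamma).$$
The upper right estimate uses $\int_0^{2\pi}\exp(-Jt)(\delta,1)^Tdt=0$.

For large $\Gamma$, the last diagonal entry exceeds $1+(1-\alpha_3)/\alpha_2$. Its Schur complement is therefore $\operatorname{diag}\{-\pi,9\pi\}+O(1/\Gamma)$, and the determinant is negative. So $\Phi$ has a real eigenvalue greater than one, and consensus fails. ∎

The second example shows a limit that no relative protocol overcomes. Let $(A_d,B_d)$ be the chain of $d\ge2$ integrators, so that $A_d$ has ones on its superdiagonal and $B_d=\mathbf e_d$. Write $\gamma_d^*=\gamma^*(A_d,B_d)$.

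**Theorem 8.** *The thresholds satisfy*
$$\frac1{d\,2^d}\le\gamma_d^*\le70\sqrt d\,\exp(-d/\mathrm e).$$
*Moreover, for $d\ge3$ and $\gamma>\gamma^*_{d-1}$, there is a smooth time-invariant $f\in\mathcal F_\gamma$ for which the network with $(A,B)=(A_d,B_d)$ is not guaranteed-cost consensualizable.*

*Proof.* **Lower bound.** Let $A_K=A_d-B_dK$ have characteristic polynomial $(s+1)^d$. Each entry of the adjugate of $sI-A_K$ has degree below $d$ and absolute coefficient sum at most $2^d$. The resolvent thus has norm at most $d2^d$ on the imaginary axis. For $\gamma<1/(d2^d)$, the bounded real lemma gives $X>0$ with $A_KX+XA_K^T+\gamma(X^2+I)<0$. Then $U(p)=p^TXp$ satisfies (20).

**Upper bound.** If $U$ satisfies (20), it strictly decreases along every nonvanishing curve in $\ker B_d^T$ with
$$\|\dot p-A_d^Tp\|\le\gamma\|p\|. \tag{24}$$
The constant curve $\mathbf e_1$ shows that $\gamma_d^*\le1$. Put
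$$g(t)=\Bigl(1,t,\dots,\frac{t^{d-2}}{(d-2)!},0\Bigr)^T,\qquad T=\frac{d-2}{\mathrm e},\qquad\Lambda=\|g(T)\|.$$
Markov's inequality for a Poisson variable of mean $T$ gives $\sum_{j\le d-2}T^j/j!\ge\exp(T)/2$. Hence $\Lambda\ge\exp(T)/(2\sqrt d)$, and it suffices to show $\gamma_d^*\le6\mathrm e/\Lambda$. This is clear if $\Lambda<2\mathrm e$. Assume $\Lambda\ge2\mathrm e$, which forces $T>1$.

Suppose that $U$ satisfies (20) with $\gamma=6\mathrm e/\Lambda$. Let $p^\circ$ maximize $U$ on the unit sphere of $\ker B_d^T$, and consider
$$p_\pm(t)=g(t)\pm\max\{0,t-T+1\}\,p^\circ,\qquad0\le t\le T.$$
The defect $\|\dot g-A_d^Tg\|=t^{d-2}/(d-2)!$ is at most one on $[0,T]$. Its ratio to $\|g(t)\|$ increases with $t$, so this ratio is at most $1/\Lambda$. Thus (24) holds on $[0,T-1]$.

On $[T-1,T]$, the defect of $p_\pm$ is at most three. Since $\|\dot g\|\le\|g\|$, one has $\|p_\pm\|\ge\Lambda/\mathrm e-1\ge\Lambda/(2\mathrm e)$, so (24) holds there too. Evenness and convexity now give the contradiction
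$$U(p^\circ)\le\tfrac12U(p_+(T))+\tfrac12U(p_-(T))<U(\mathbf e_1)\le U(p^\circ).$$

**Time-invariant nonlinearity.** The first coordinate can serve as a clock. Write an agent state as $(x^1,x')\in\mathbb R\times\mathbb R^{d-1}$. Use the words from Theorem 4 in dimension $d-1$, with radius $\gamma'=\gamma^*_{d-1}$. Assign to them intervals $[a_\omega,a_\omega+nh]$ at mutual distance at least two, and define
$$f(x)=\Bigl(1,\ \sum_\omega\rho_m\Delta_\omega(x^1-a_\omega)\,\psi(x'/\rho_m)\Bigr).$$
Choose $\rho_m>0$ with $\rho_m\gamma'\max|\dot\chi_m|\le\gamma-\gamma'$. Then $f\in\mathcal F_\gamma$, and $c_\omega(t)=(a_\omega+t,0)$ is an uncontrolled solution.

Suppose that a relative protocol attains $P_0$. Repeat Step 2 of Theorem 4 from $x_i(0)=c_\omega(0)+sv_i(0,\xi_0)$. The runs stay within $O(s)$ of $c_\omega$, so
$$\dot x_i'=(A_{d-1}+\Delta_\omega(t))x_i'+B_{d-1}u_i+O(s^2).$$
Recall that $A_d\mathbf e_1=0$ and that $\chi_m$ vanishes near the ends of its interval. For small $s$, runs whose words share $l$ letters therefore differ on $[0,lh]$ only by a constant shift along $\mathbf e_1$, and their inputs agree there.

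The response of the linear system in (18) to $\mu$ differs from $s^{-1}\sum_iv_ix_i'$ by $O(s)$. Apply Step 3 to this response, with $S$ replaced by its smallest eigenvalue times $I_{d-1}$, and let $s\to0$. This gives $W_n(\xi_0)\le\|P_0\|\|\xi_0\|^2$. The rest of Steps 3 and 4 then yields a certificate for $(A_{d-1},B_{d-1})$ at $\gamma'$. Hence $\gamma'<\gamma^*_{d-1}$, a contradiction. ∎

**Remark 3.** The distance to uncontrollability is $\min_{s\in\mathbb C}\sigma_{\min}[A-sI,\ B]$. For (23), testing with $(1/\epsilon,\pm\mathrm i,0)$ shows that it is at most $\epsilon$. For the chain, the squared singular value is $1+|s|^2-2|s|\cos\frac\pi{d+1}$, so the distance is $\sin\frac\pi{d+1}$. Thus no universal multiple of this distance bounds $\gamma^*$ from above or from below. Exponential dependence on the order is also known for learning to control underactuated linear systems [14].

## 6. Conclusions

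For time-dependent Lipschitz nonlinearities and finite sets of strongly connected topologies, one convex criterion in the dimension of an agent determines which bounds of the form (4) can be met strictly from relative measurements. Distributed protocols meet all these bounds under arbitrary switching. Neither centralization nor knowledge of the nonlinearity improves them in the worst case. Semidefinite programs approach the infimal trace, and the exact Lipschitz threshold extends to digraphs with a common root.

Three questions are not settled here. The first concerns digraphs with no common root. The second concerns the exact threshold for time-invariant nonlinearities, which is at least $\gamma^*$ and, for integrator chains with $d\ge3$, at most $\gamma^*_{d-1}$. The third concerns costs that also charge for communication, since the protocols above may need a large estimator gain.

## 7. Appendix

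The following standard facts from convex analysis are used; see [15].

If $W\in\mathcal W$ has constants $a,b$, then its conjugate $U$ belongs to $\mathcal W$ with constants $1/b,1/a$, and $\nabla U=(\nabla W)^{-1}$. Conjugation reverses inequalities and maps $y^TPy$ to $\frac14p^TP^{-1}p$. Moreover,
$$\|\nabla W(y')-\nabla W(y)\|^2\le b\,(\nabla W(y')-\nabla W(y))^T(y'-y),$$
$$0\le W(y)+U(q)-q^Ty\le\frac{\|q-\nabla W(y)\|^2}{2a}.$$

For a finite convex function $Z$, the Moreau envelope $Z_\tau(y)=\min_{y'}\{Z(y')+\|y-y'\|^2/(2\tau)\}$ is convex, satisfies $Z_\tau\le Z$, and has a Lipschitz gradient. The minimizer $y'$ is a nonexpansive function of $y$, and $\nabla Z_\tau(y)=(y-y')/\tau\in\partial Z(y')$.

The last fact is a known consensus estimate, related to [16]. A proof is included to show its uniformity in $\sigma$.

**Lemma 1.** *Let $j$ be a root of every graph in $\kappa$. There are $C_0,\mu_0>0$ such that, for every $\sigma$, the solutions of*
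$$\dot s_i=\sum_lw_{il}(s_l-s_i)\quad(i\ne j),\qquad s_j=0,$$
*satisfy $\|s(t)\|\le C_0\exp(-\mu_0t)\|s(0)\|$.*

*Proof.* The system is linear and preserves nonnegativity, so it suffices to treat $s\ge0$. Order the entries as $s_{(1)}\ge\dots\ge s_{(N)}=0$, listing $j$ last. For $n<N$, put $\Sigma_n=s_{(1)}+\dots+s_{(n)}$ and $g_n=s_{(n)}-s_{(n+1)}$. Let $w_-$ and $w_+$ be the smallest and largest positive weights in $\kappa$.

Since $j$ is a root, some edge enters the set of the first $n$ agents from outside. It contributes at most $-w_-g_n$ to $\dot\Sigma_n$, and the other entering edges contribute nonpositive terms. Bounding the internal edges gives, for almost every $t$,
$$\dot\Sigma_n\le-w_-g_n+N^2w_+\sum_{l<n}g_l.$$
Choose $\tau\in(0,1)$ with $N^2w_+\tau/(1-\tau)\le w_-/2$. Then $Y=\sum_{n<N}\tau^n\Sigma_n$ satisfies $\dot Y\le-\frac12w_-\sum_{n<N}\tau^ng_n$. Both $Y$ and the last sum are comparable to $s_{(1)}=\sum_{n<N}g_n$, which proves the claim. ∎
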